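\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{Reg}_n}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{BudgetPCA}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{The Optimal Regret of Rank-Adaptive Online PCA}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the rank-adaptive guarantee of Foster, Kale, Mohri and Sridharan for online PCA can be improved. Their learner uses subspaces of $\R^d$ of varying dimension and has regret $\widetilde O(k\sqrt n)$ against the best rank-$k$ subspace, for all $k\le d/2$. For every limit $K\le d/2$ on the learner's rank, every $k\le K$ and every horizon $n$, we find the minimax regret up to a universal constant. One efficient algorithm attains it for all $k$ and $n$ at once. For $k<K$ the regret levels off at $\Theta\big(\frac{kK}{K-k}\log\frac dK\big)$.

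The lower bound has a term with no counterpart for diagonal matrices. By slowly rotating the leading eigenvectors, an adversary forces regret $(1-o(1))\,k\log\min\{n,d/K\}$, and the constant $1$ is optimal. For $k=1$ and $K=\lceil\sqrt d\rceil$, the minimax regret over long horizons is $O(1)$ on diagonal instances but $(\frac12+o(1))\log d$ in general. For rank-one data in unbounded dimension, the optimal regret for large $n$ is $\Theta\big(\frac{kK}{K-k}\log n\big)$.
\end{abstract}

\section{Introduction}

The model selection problem in principal component analysis is the choice of rank. In online PCA, a learner picks a subspace of $\R^d$ in each of $n$ rounds and pays for the part of the next instance that the subspace misses. If the learner and the comparator have the same rank $k\le d/2$, the minimax regret over long horizons has order $k\sqrt{n\log(d/k)}$ \citep{WK08,NKW13}. The lower bound uses only diagonal instances, so learning the eigenvectors does not affect the rate. This phenomenon is known as the \emph{free matrix lunch} \citep{W07,KKW11}.

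As an application of their multi-scale experts algorithm, \citet[Theorem~5]{FKMS17} obtain regret $\widetilde O(k\sqrt n)$ for all $k\le d/2$ simultaneously. They note that this is nearly optimal for each fixed $k$. The lower bound behind that remark concerns a learner of rank $k$, however. Their learner also runs sub-algorithms of rank $d/2$ or more, as it must in order to compete with the largest comparators, and so it has dimensions to spare against the smaller ones. This leaves three questions. What is the best regret against rank $k$ for a learner of rank $K$? Can it be attained for all $k$ together? Do diagonal instances still determine the rate?

A first approach is to run a rank-$K$ algorithm with a small-loss bound. When tuned to the loss $B$ of the best rank-$K$ subspace, the algorithm of \citet{WK08} has regret at most $\sqrt{2KB}+K$ against that subspace. Let $\lambda$ be the $K$th largest eigenvalue of the sum of the instances. Then $B\le d\lambda$, and the best rank-$k$ subspace is worse by at least $(K-k)\lambda$. Maximizing over $\lambda$ gives regret $O(dK/(K-k))$ against rank $k$. The factor $\sqrt n$ disappears, but the bound is linear in the dimension. For $k=1$ and $K=2$, the right answer turns out to be $\Theta(\log d)$.

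We answer all three questions. The minimax regret is, up to a constant, the sum of two terms. The first is the value of the diagonal problem, which falls to order $k$ once $K/k$ is a fixed power of $d/K$. The second is $k\log\min\{n,d/K\}$. It comes from the motion of the eigenvectors, and spare dimensions do little to reduce it. We prove both lower bounds and match them with a single algorithm that knows neither $k$ nor $n$. Its guarantee has the optimal leading constant on the second term. Thus adapting to the rank costs only a constant factor, while learning the eigenvectors can cost a factor of order $\log d$.

\subsection{Preliminaries}

\paragraph{Notation.} For symmetric matrices, $\ip AB=\tr(AB)$, the eigenvalues of $A$ are $\lambda_1(A)\ge\dots\ge\lambda_d(A)$, and $f(A)$ applies $f$ to the eigenvalues. We write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$, and $x_+=\max\{x,0\}$. Logarithms are natural. The symbols $\gtrsim$ and $\asymp$ hide universal constants.

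\paragraph{Setup and goals.} Fix integers $1\le k\le K\le d/2$ and consider Protocol~\ref{proto}. Each admissible $W_t$ is the mean of a random projection of rank at most $K$ \citep{WK08}, so our upper bounds hold in expectation for a learner that must output a subspace.

\begin{algorithm}[h]
\floatname{algorithm}{Protocol}
\caption{Online PCA with rank budget $K$}\label{proto}
\begin{algorithmic}
\For{$t=1,\dots,n$}
\State The learner picks $W_t$ with $0\preceq W_t\preceq I$ and $\tr W_t\le K$.
\State The adversary reveals $Y_t$ with $0\preceq Y_t\preceq I$, and the learner pays $\ip{I-W_t}{Y_t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Call $\ip{W_t}{Y_t}$ the learner's \emph{gain}, and let $S_t=Y_1+\dots+Y_t$. The regret against the best rank-$k$ projection is
\[
\Reg(k)=\sum_{i=1}^k\lambda_i(S_n)-\sum_{t=1}^n\ip{W_t}{Y_t}.
\]
Let $\V_n(k)$ be the infimum of $\sup_{Y_1,\dots,Y_n}\E\,\Reg(k)$ over randomized learners that know $n$ and $k$. Define $\V_n^{\rm diag}(k)$ in the same way for diagonal $Y_t$, and $\V_n^{\rm one}(k)$ for $Y_t=x_tx_t^\top$ with $\|x_t\|_2\le1$. Since $Y_t=0$ is allowed, these values are nonnegative and nondecreasing in $n$. The results are stated in terms of
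\[
L=\log\frac{ed}K,\qquad \kappa=\log\frac Kk,\qquad
D=1+\min\Big\{n,\ \sqrt{nL},\ \frac L\kappa\Big\},\qquad
\ell=\log\min\Big\{n,\frac dK\Big\},
\]
where $L/0=\infty$.

\section{Online Rank Selection}

\subsection{The cost of learning eigenvectors}\label{sec:lower}

Suppose the learner knows the top eigenvector $u$ of $S_t$, with a large eigenvalue $\lambda$, and gives it full weight. On diagonal instances it then gains everything that $u$ gains. Now let the next instance be $xx^\top$, where $x=\sqrt\alpha\,u+\sqrt{1-\alpha}\,z$ and $z$ is a random unit vector orthogonal to $u$. The learner cannot predict $z$, and it cannot give $u$ a weight above one. Its expected gain is therefore at most $\alpha+O(K/d)$. The top eigenvector, however, tilts toward $z$, and the top eigenvalue grows by about $\alpha+\alpha(1-\alpha)/\lambda$. Repeating this step around the new top eigenvector produces a harmonic series. This is the source of the second bound below.

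\begin{theorem}[Lower bounds]\label{thm:lower}
For all $n\ge1$ and $1\le k\le K\le d/2$,
\[
\V_n(k)\ge\V_n^{\rm diag}(k)\gtrsim kD
\qquad\text{and}\qquad
\V_n(k)\ge k\big(\ell-2\log(2+\ell)-4\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The diagonal bound adapts the tournament argument of \citet{NKW13} to unequal ranks.

\subsection{One algorithm for all ranks}\label{sec:upper}

The matching algorithm applies a soft threshold to the eigenvalues of $S_{t-1}$. Let $\sigma:\R\to(0,1)$ be the inverse of $u\mapsto\log u+1/(1-u)$, and put $\gamma=K/(16Ld)$. For a \emph{temperature} $\theta\ge1/L$, define
\begin{equation}\label{eq:w}
\mu=L\theta(\theta+5),\qquad \delta=\frac K{d(1+\theta)},\qquad
w_\theta(x)=\delta+(1-\delta)\min\Big\{1,\frac{\sigma((x-\mu)/\theta)}{1-\gamma}\Big\}.
\end{equation}
For $x\ge0$, the weight $w_\theta(x)$ is continuous and nonincreasing in $\theta$, and it tends to zero as $\theta\to\infty$. The algorithm raises $\theta$ only when the rank budget requires it.

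\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}
\Procedure{BudgetPCA}{$d,K$}
\State $S_0\gets0$ and $\theta_0\gets1/L$.
\For{$t=1,2,\dots$}
\State $\theta_t\gets\min\{\theta\ge\theta_{t-1}:\ \tr w_\theta(S_{t-1})\le K\}$.
\State Play $W_t=w_{\theta_t}(S_{t-1})$, observe $Y_t$, and set $S_t\gets S_{t-1}+Y_t$.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Oracle inequality]\label{thm:upper}
On every sequence, \alg{} satisfies
\[
\Reg(k)\le k\big(\ell+2\log(1+\ell)\big)+324\,kD\qquad\forall n\ge1,\ \forall k\le K.
\]
If all $Y_t$ are diagonal, the same algorithm satisfies $\Reg(k)\le324\,kD$.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, constructs a potential $\tr\Phi_\theta(S)$ whose increase in each round is at most the learner's gain. Raising the temperature lowers the potential by an amount proportional to $K$, while the resulting error against a rank-$k$ comparator is proportional to $k$. The difference keeps the regret bounded when $k<K$.

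The main difficulty is the constraint $W_t\preceq I$. Without it, one could scale up the prediction of matrix multiplicative weights and let the extra gain absorb the second-order terms. An eigenvector that already has weight one cannot be scaled up. We instead let $\Phi_\theta'(x)$ fall short of $1$ by about $(1+\theta)/(x-\mu)$ above the threshold $\mu$. This shortfall pays for the rotations of Section~\ref{sec:lower} until the eigenvalue is so large that the uniform weight $\delta$ can pay for them.

Theorems~\ref{thm:lower} and~\ref{thm:upper}, together with $D\ge1$ and $1+1/\kappa\asymp K/(K-k)$, give the minimax rates.

\begin{corollary}\label{cor}
For all $n\ge1$ and $1\le k\le K\le d/2$,
\[
\V_n(k)\asymp k(D+\ell),\qquad \V_n^{\rm diag}(k)\asymp kD.
\]
If $\ell/D\to\infty$, then $\V_n(k)=(1+o(1))\,k\ell$. For $k<K$,
\[
\sup_n\V_n(k)\asymp\frac{kK}{K-k}\log\frac dK,
\]
and this supremum is $(1+o(1))\,k\log(d/K)$ when $K/k\to\infty$ and $d/K\to\infty$.
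\end{corollary}

\paragraph{Application 1: Competing with all ranks up to $d/2$.}
Take $K=\lfloor d/2\rfloor$, which is no more than the rank used by \citet{FKMS17}. Then $L$ and $\ell$ are bounded, so
\[
\V_n(k)\asymp k\min\Big\{\sqrt n,\ \frac K{K-k}\Big\},
\]
and \alg{} attains this for all $k$ together. The logarithms in the bound $\widetilde O(k\sqrt n)$ can be removed for every $k$. The factor $\sqrt n$ is the right order only when $K-k=O(K/\sqrt n)$. For $k\le K/2$ the optimal regret is $\Theta(k)$.

\paragraph{Application 2: Separating matrices from vectors.}
Take $k=1$, $K=\lceil\sqrt d\rceil$ and $n\ge\sqrt d$, and let $d\to\infty$. Then $D=O(1)$, so
\[
\V_n^{\rm diag}(1)=\Theta(1),\qquad \V_n(1)=\tfrac12\log d+O(\log\log d).
\]
The free matrix lunch therefore fails by an unbounded factor, even though the losses are linear. By Corollary~\ref{cor}, the ratio of the two values is never more than $O(\log d)$.

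\paragraph{A remark on efficiency.}
A round of \alg{} takes one eigendecomposition and one monotone search over $\theta$. No sub-algorithms are maintained for individual ranks.

\subsection{Rank-one instances}\label{sec:one}

In classical PCA each instance is $x_tx_t^\top$. With equal ranks and $n\ge k$, the minimax regret is then $\Theta(\sqrt{kn})$ in every dimension $d\ge2k$ \citep{NKW13}. Spare dimensions make it logarithmic.

\begin{theorem}\label{thm:one}
For $1\le k<K\le d/2$ and $n\ge K^4$,
\[
\V_n^{\rm one}(k)\asymp\frac{kK}{K-k}\log\min\Big\{n,\frac dK\Big\}.
\]
Given $n$, one algorithm attains this rate for all $k<K$ simultaneously.
\end{theorem}

When $d>nK$ the algorithm works in the span of the past data, so it also applies to kernel PCA. In that setting, no finite rank budget gives regret bounded in $n$.

\section{Discussion and Further Directions}

\paragraph{Related work.}
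The closest results are the rank-adaptive bound of \citet{FKMS17} and the equal-rank bounds of \citet{WK08} and \citet{NKW13}. Other multi-scale experts algorithms \citep{BDHN17,CO18,CLW21} give faster or more adaptive aggregation, but their worst-case guarantees still grow as $\sqrt n$. For equal ranks, \citet{G19} obtains polylogarithmic regret for online PCA under partly stochastic assumptions. \citet{LT26} study whether matrices are harder than vectors under the logarithmic loss.

Comparing an algorithm with a benchmark that has fewer resources goes back to \citet{ST85}. In online learning, \citet{FO22} and \citet{BGIKM23} improve the regret by charging the learner for the best of several actions; the latter obtain bounds independent of $n$. \citet{MSTY23} show that longer prediction lists can give negative regret. These works use different losses and do not address eigenvectors.

The function $\sigma$ comes from a regularizer that behaves like entropy near $0$ and like a logarithmic barrier near $1$. Hybrid regularizers of related forms were used for bandits by \citet{BCL18} and \citet{ZLW19}.

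\paragraph{Sharper bounds.}
We identify the leading constant only when the rotation term dominates, and an additive gap of order $k\log\ell$ remains even when $D=O(1)$. We have not treated budgets $K>d/2$, the rank-one problem for $n<K^4$, or high-probability bounds for sampled subspaces.

\paragraph{Computational efficiency.}
\alg{} stores a $d\times d$ matrix. It would be interesting to know whether its guarantee can be attained with $\widetilde O(dK)$ memory.

\appendix
\section{Proofs}

\subsection{Lower bounds}\label{app:lower}

Each construction is a random sequence drawn independently of the learner. Its expected regret is therefore a lower bound on the minimax value.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The second bound is Lemma~\ref{lem:rotate} below with $m=\min\{n,\lfloor d/K\rfloor\}$, for which $\ell-1\le\log m\le\ell$.

For the diagonal bound, first present one uniformly random diagonal projection of rank $k$. The comparator gains $k$, and the learner's expected gain is at most $Kk/d\le k/2$. Hence $\V_n^{\rm diag}(k)\ge k/2$. Now put $\epsilon=K/k-1$, and note that $\log(d/k)\ge L/3$. We apply Lemma~\ref{lem:tour}(a) in two ways.

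\paragraph{Nearby ranks: $\epsilon\le1/4$.}
Take $b=2$, $p=1/2$, and
\[
J=\min\{n,\lfloor\log_2(d/k)\rfloor\},\qquad
m=\big\lfloor\min\{n/J,\,1/(16\epsilon^2)\}\big\rfloor\ge1.
\]
The difference $X_1-X_2$ is distributed as half a sum of $2m$ independent signs. Khintchine's inequality gives $\E|X_1-X_2|\ge\sqrt m/2$, so $\E\max\{X_1,X_2\}\ge m/2+\sqrt m/4$. The expected regret is at least
\[
Jk\Big(\frac{\sqrt m}4-\frac{\epsilon m}2\Big)\ge\frac{Jk\sqrt m}8
\gtrsim k\min\Big\{\sqrt{nJ},\frac J\epsilon\Big\}.
\]
If $J=n$, the last expression is $kn$. Otherwise $J\gtrsim L$, and since $\epsilon\le2\kappa$ it is $\gtrsim k\min\{\sqrt{nL},L/\kappa\}$. Together with the one-round bound, this gives $\V_n^{\rm diag}(k)\gtrsim kD$.

\paragraph{Distant ranks: $\epsilon>1/4$.}
Take $b=\lceil4K/k\rceil$, $p=1/b$, $m=1$ and $J=\min\{n,\lfloor\log_b(d/k)\rfloor\}$. Then $\E\max_iX_i\ge1-1/e$ and $Kp\le k/4$, so the expected regret is at least $Jk/3$. Since $\log b\le\kappa+\log5\le9\kappa$, we have $1+J\gtrsim D$. The one-round bound again completes the proof.
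\end{proof}

\begin{lemma}[Rotation]\label{lem:rotate}
For every integer $1\le m\le d/K$, both $\V_m(k)$ and $\V_{km}^{\rm one}(k)$ are at least
\[
k\big(\log m-2\log(2+\log m)-3\big).
\]
\end{lemma}

\begin{proof}
Assume $d\ge4K$, since otherwise the bound is negative. Let $\alpha=1/(2+\log m)$. The adversary makes $m$ steps. After step $j$ it holds orthonormal vectors $u_1,\dots,u_k$ and a deterministic number $\rho_j$ such that the sum $S$ of the instances so far satisfies
\begin{equation}\label{eq:inv}
S\succeq\rho_j\sum_{i=1}^ku_iu_i^\top.
\end{equation}
Initially $\rho_0=0$ and the orthonormal vectors are arbitrary.

In step $j$, draw $z_1,\dots,z_k$ in turn. Each is uniform among the unit vectors orthogonal to $u_1,\dots,u_k$ and to the earlier draws of this step. The vectors $x_i=\sqrt\alpha\,u_i+\sqrt{1-\alpha}\,z_i$ are orthonormal. Present either the single projection $\sum_ix_ix_i^\top$ or its $k$ summands one at a time.

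In the basis $(u_i,z_i)$ of their plane,
\[
\rho_{j-1}u_iu_i^\top+x_ix_i^\top=
\begin{pmatrix}\rho_{j-1}+\alpha&\sqrt{\alpha(1-\alpha)}\\ \sqrt{\alpha(1-\alpha)}&1-\alpha\end{pmatrix}.
\]
Let $\rho_j$ be the top eigenvalue of this positive semidefinite matrix, and replace $u_i$ by a corresponding unit eigenvector. The $k$ planes are mutually orthogonal, so \eqref{eq:inv} is preserved.

\paragraph{The learner's gain.}
Given all earlier draws, $z_i$ is uniform on the sphere of a subspace of dimension at least $d-2k\ge d/2$. The conditional mean of $x_ix_i^\top$ is therefore at most $\alpha u_iu_i^\top+(2/d)I$, with $u_i$ as at the start of the step. The learner's total expected gain is at most $km(\alpha+2K/d)\le k(\alpha m+2)$.

\paragraph{The comparator's gain.}
By \eqref{eq:inv}, the comparator gains at least $k\rho_m$. Put $E_j=\rho_j-\alpha j$. The characteristic equation of the matrix above reads
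\[
(E_j-E_{j-1})(\rho_j-1+\alpha)=\alpha(1-\alpha),
\]
and both factors on the left are positive. Thus $E_j$ increases, and
\[
E_m\ge\sum_{j=1}^m\frac{\alpha(1-\alpha)}{\alpha j+E_m}
\ge(1-\alpha)\log\frac{\alpha m}{\alpha+E_m}.
\]
Either $E_m>\log m$, or $\alpha+E_m\le1/\alpha$ and hence $E_m\ge(1-\alpha)\log(\alpha^2m)$. In both cases $E_m\ge\log m-2\log(1/\alpha)-1$. The expected regret is at least $k(E_m-2)$.
\end{proof}

\begin{lemma}[Tournament]\label{lem:tour}
Let $b\ge2$ and $J\ge0$ be integers with $kb^J\le d$, and let $X_1,\dots,X_b$ be independent copies of a random variable $X$. In each of the following cases, a random sequence of diagonal instances forces expected regret at least $J(k\,\E\max_iX_i-K\,\E X)$.
\begin{enumerate}
\item[(a)] $X$ is $\mathrm{Binomial}(m,p)$. The sequence has length $Jm$.
\item[(b)] $X$ is $\mathrm{Poisson}(\nu)$. The instances have rank one, and their number is Poisson with mean at most $2kb^J\nu$.
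\end{enumerate}
\end{lemma}

\begin{proof}
Take $k$ complete $b$-ary trees of depth $J$, and place distinct coordinates at their leaves. Attach an independent copy $X_v$ of $X$ to each non-root node $v$. In stage $j=1,\dots,J$, the coordinate at each node $v$ of height $j-1$ is \emph{active} and receives total gain $X_v$. In each group of siblings, the coordinate with the largest gain in this stage then moves to the parent. Ties are broken by position.

In case (a), a stage consists of $m$ rounds with independent $\mathrm{Bernoulli}(p)$ entries on the active coordinates. In case (b), a stage with $M$ active coordinates consists of $\mathrm{Poisson}(M\nu)$ rounds, each presenting $e_ie_i^\top$ for a uniformly random active $i$. Both procedures give the required independent totals. In both, the learner's expected gain per stage is at most $K\,\E X$.

The path of the coordinate that reaches a root can be found from the top, by repeatedly moving to the child with the largest $X_v$. Each move examines fresh variables, so this coordinate has expected total gain $J\,\E\max_iX_i$. The comparator takes the $k$ coordinates at the roots.
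\end{proof}

\subsection{The \alg{} algorithm}\label{app:upper}

We first define the potential. Fix $\theta\ge1/L$, with $\mu$ and $\delta$ as in \eqref{eq:w}. From $L\ge1$ and $L\theta\ge1$ we get
\begin{equation}\label{eq:par}
\gamma\le1/4,\qquad \gamma/\theta\le\delta/8,\qquad \log(1/\gamma)\le3L.
\end{equation}
For $\tau\in[0,1]$, let $g_\tau:\R\to(0,1)$ be the inverse of the increasing function
\[
\psi_\tau(u)=\mu+\theta\log u+\frac{\theta+2\tau}{1-u},
\]
and put $G_\tau=\min\{1,g_\tau/(1-\gamma)\}$. Then $w_\theta=\delta+(1-\delta)G_0$. Implicit differentiation gives, at $u=g_\tau(x)$,
\begin{equation}\label{eq:speed}
-\partial_\tau g_\tau(x)=\frac2{N_\tau(u)},\qquad
N_\tau(u)=\theta\,\frac{1-u}u+\frac{\theta+2\tau}{1-u}.
\end{equation}
Since $uN_\tau(u)\ge\theta$ and $\psi_0(u)\ge\mu+\theta\log(eu)$, we have
\begin{equation}\label{eq:sand}
e^{-2/\theta}G_0(x)\le G_1(x)\le G_0(x)\le e^{(x-\mu)/\theta}.
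\end{equation}
Since $\log u<0$, we also have
\begin{equation}\label{eq:tail}
1-g_\tau(x)\le\frac{\theta+2}{x-\mu}\qquad\text{for }x>\mu.
\end{equation}
Finally, $w_\theta\le\delta+G_0$ shows that
\begin{equation}\label{eq:full}
\tr w_\theta(S)\ge K\quad\Longrightarrow\quad
\tr G_0(S)\ge\frac{K\theta}{1+\theta}\ge Ke^{-1/\theta}.
\end{equation}

Write $\xi=\xi(x)=x-\mu-2\theta-4$. Set $q(x)=0$ for $\xi\le0$, and
\[
q(x)=\frac1{\xi+1}\Big(\frac1{\xi+4\theta+4}-\frac Kd\Big)_+\qquad\text{for }\xi>0.
\]
Put $r(x)=\xi q(x)\ge0$. The potential is
\[
\Phi_\theta(x)=\int_0^x\big(G_1(y)+r(y)\big)\,dy.
\]
The role of $r$ is to reduce the coefficient of $k\ell$ in the regret from $2$ to $1$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use Lemmas~\ref{lem:step}, \ref{lem:heat} and~\ref{lem:final}, which are proved below.

\paragraph{Telescoping.}
By Lemma~\ref{lem:step},
\[
\ip{W_t}{Y_t}\ge\tr\Phi_{\theta_t}(S_t)-\tr\Phi_{\theta_t}(S_{t-1}).
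\]
For $\theta\in[\theta_{t-1},\theta_t)$ we have $\tr w_\theta(S_{t-1})>K$, so Lemma~\ref{lem:heat} applies to the part $\int_0^xG_1$ of the potential. The other part is
\[
\int_0^xr=\int_0^{\xi_+}\frac s{s+1}\Big(\frac1{s+4\theta+4}-\frac Kd\Big)_+ds,
\]
which is nonincreasing in $\theta$. Hence
\[
\tr\Phi_{\theta_{t-1}}(S_{t-1})-\tr\Phi_{\theta_t}(S_{t-1})
\ge2LK\int_{\theta_{t-1}}^{\theta_t}se^{-3/s}\,ds.
\]
Sum over $t$. Since $\Phi_\theta(0)=0$ and $\Phi_\theta\ge0$ on $[0,\infty)$, we obtain
\begin{equation}\label{eq:gain}
\sum_{t=1}^n\ip{W_t}{Y_t}\ge\sum_{i=1}^k\Phi_{\theta_n}(\lambda_i(S_n))+2LK\int_{\theta_0}^{\theta_n}se^{-3/s}\,ds.
\end{equation}

\paragraph{Comparison with rank $k$.}
Put $\Delta=\theta_n-\theta_0$ and $R=\ell+2\log(1+\ell)$. The eigenvalues of $S_n$ lie in $[0,n]$, and $Ke^{-3/s}=ke^{\kappa-3/s}\ge k(1+\kappa-3/s)$. So \eqref{eq:gain} and Lemma~\ref{lem:final} give
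\begin{align*}
\Reg(k)/k&\le R+L\theta_n^2+30L\theta_n-L(1+\kappa)(\theta_n^2-\theta_0^2)+6L\Delta\\
&\le R+31+L(36\Delta-\kappa\Delta^2).
\end{align*}
The last term is at most $324L/\kappa$.

It is also at most $36\sqrt{nL}$. Indeed, let $\theta\in[\theta_{t-1},\theta_t)$ for some $t\le n$. By \eqref{eq:sand} and \eqref{eq:full}, $de^{(n-1-\mu)/\theta}\ge Ke^{-1/\theta}$. This gives $\mu\le n+L\theta$, and hence $L\theta^2\le n$. Therefore $\Delta\le\sqrt{n/L}$. Together with the trivial bound $\Reg(k)\le kn$, these estimates prove the first claim.

\paragraph{Diagonal instances.}
Use the potential $\widetilde\Phi_\theta(x)=\int_0^xG_0(y-1)\,dy$ instead. For $s\in[0,1]$, monotonicity of $G_0$ gives $\widetilde\Phi_\theta(x+s)-\widetilde\Phi_\theta(x)\le s\,w_\theta(x)$. Applied to each coordinate, this replaces Lemma~\ref{lem:step}. Lemmas~\ref{lem:heat} and~\ref{lem:final} also cover $\widetilde\Phi_\theta$, so the same calculation holds with $R=0$.
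\end{proof}

\begin{lemma}[One round]\label{lem:step}
For symmetric $S$ and $0\preceq Y\preceq I$,
\[
\tr\Phi_\theta(S+Y)-\tr\Phi_\theta(S)\le\ip{w_\theta(S)}Y.
\]
\end{lemma}

\begin{proof}
Let $\beta_\tau=1-\delta(1-\tau)$ and $f_\tau=1-\beta_\tau(1-G_\tau)$. Then $f_0=w_\theta$, $f_1=G_1$ and $f_\tau\ge G_\tau$. We will apply Lemma~\ref{lem:flow} to
\[
F_\tau=(1-\tau)(f_\tau+\tau r).
\]
This function is locally Lipschitz in $(\tau,x)$, with $F_0=w_\theta$ and $F_1=0$. Throughout, we take $x>y$ and ignore the null set where $g_\tau(x)$ or $g_\tau(y)$ equals $1-\gamma$.

\paragraph{Slopes of $f_\tau$.}
We claim that
\begin{equation}\label{eq:G}
2G_\tau[x,y]\le-\partial_\tau G_\tau(x)-\partial_\tau G_\tau(y)+\delta(1-G_\tau(y)).
\end{equation}
Each of the three terms on the right is nonnegative. For any $0<v<u<1$,
\begin{equation}\label{eq:psi}
\psi_\tau[u,v]\ge\frac\theta u+\frac{\theta+2\tau}{(1-u)(1-v)}\ge N_\tau(u).
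\end{equation}
Now let $u=g_\tau(x)$ and $v=g_\tau(y)$. If $v>1-\gamma$, the left side of \eqref{eq:G} is zero. If $u<1-\gamma$, then \eqref{eq:speed} and \eqref{eq:psi} give $2G_\tau[x,y]\le-\partial_\tau G_\tau(x)$.

In the remaining case $v<1-\gamma<u$, so $G_\tau(x)=1$ and $x>\psi_\tau(1-\gamma)$. Therefore
\[
(1-\gamma)G_\tau[x,y]\le\frac1{\psi_\tau[1-\gamma,v]}
\le\Big(\theta+\frac{\theta+2\tau}{\gamma(1-v)}\Big)^{-1}.
\]
If $v\ge1/2$, the right side is at most $1/N_\tau(v)$, which gives $2G_\tau[x,y]\le-\partial_\tau G_\tau(y)$. If $v<1/2$, then by \eqref{eq:par} it is at most $\gamma/\theta\le\delta/8\le\delta(1-\gamma-v)/2$, which gives $2G_\tau[x,y]\le\delta(1-G_\tau(y))$. This proves \eqref{eq:G}.

We have $f_\tau[x,y]=\beta_\tau G_\tau[x,y]$ and $-\partial_\tau f_\tau=\delta(1-G_\tau)-\beta_\tau\partial_\tau G_\tau\ge0$. Multiplying \eqref{eq:G} by $\beta_\tau\in(0,1]$ yields
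\begin{equation}\label{eq:f}
2f_\tau[x,y]\le-\partial_\tau f_\tau(x)-\partial_\tau f_\tau(y).
\end{equation}

\paragraph{Slopes of $r$.}
The function $q$ is nonincreasing on $\{\xi>0\}$ and zero elsewhere. Hence $r(y)\ge\xi(y)q(x)$, and so
\begin{equation}\label{eq:r}
r[x,y]\le q(x).
\end{equation}

\paragraph{Room for $r$.}
We next show that
\begin{equation}\label{eq:room}
f_\tau-f_1\ge2(1-\tau)(r+q).
\end{equation}
This is clear where $q=0$. Where $q(x)>0$, we have $2\theta+4<x-\mu<d/K$. By \eqref{eq:tail}, $u=g_\tau(x)\ge1/2$ for every $\tau$. Also $u<1-\gamma$, because $\psi_\tau(1-\gamma)-\mu\ge\theta/(2\gamma)\ge8d/K$. From $x=\psi_\tau(u)$ we get
\[
N_\tau(u)=x-\mu+\theta\Big(\frac{1-u}u+\log\frac1u\Big)\le x-\mu+2\theta=\xi+4\theta+4.
\]
Integrating \eqref{eq:speed} from $\tau$ to $1$ proves \eqref{eq:room}:
\[
f_\tau-f_1\ge G_\tau-G_1\ge g_\tau-g_1\ge\frac{2(1-\tau)}{\xi+4\theta+4}\ge2(1-\tau)(\xi+1)q.
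\]

\paragraph{Conclusion.}
By \eqref{eq:room}, the function $h_\tau=-\partial_\tau F_\tau-\Phi_\theta'$ satisfies
\[
h_\tau=f_\tau-f_1-2(1-\tau)r-(1-\tau)\partial_\tau f_\tau
\ge(1-\tau)(2q-\partial_\tau f_\tau)\ge0.
\]
With \eqref{eq:f} and \eqref{eq:r}, this gives $2F_\tau[x,y]\le h_\tau(x)+h_\tau(y)$. Lemma~\ref{lem:flow} now applies.
\end{proof}

\begin{lemma}[Interpolation]\label{lem:flow}
Let $\Phi\in C^1(\R)$, let $(\tau,x)\mapsto F_\tau(x)$ be locally Lipschitz on $[0,1]\times\R$, and put $h_\tau=-\partial_\tau F_\tau-\Phi'$. Suppose that, for almost all $(\tau,x,y)$,
\[
h_\tau(x)\ge0\qquad\text{and}\qquad2F_\tau[x,y]\le h_\tau(x)+h_\tau(y).
\]
Then, for symmetric $S$ and $0\preceq Y\preceq I$,
\[
\tr\Phi(S+Y)+\ip{F_1(S+Y)}Y\le\tr\Phi(S)+\ip{F_0(S)}Y.
\]
\end{lemma}

\begin{proof}
First let $F$ and $\Phi$ be smooth, so that the hypotheses hold everywhere. The Daleckii--Krein formula \citep[Theorem~V.3.3]{B97} states that, in an eigenbasis of $A$, the derivative of $f(A)$ in direction $Y$ has entries $f[\lambda_i,\lambda_j]Y_{ij}$. Working in an eigenbasis of $S+\tau Y$, we find
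\begin{align*}
\frac d{d\tau}\Big(\tr\Phi(S+\tau Y)+\ip{F_\tau(S+\tau Y)}Y\Big)
&=\sum_{i,j}F_\tau[\lambda_i,\lambda_j]Y_{ij}^2-\sum_ih_\tau(\lambda_i)Y_{ii}\\
&\le\sum_ih_\tau(\lambda_i)\,(Y^2-Y)_{ii}\le0.
\end{align*}
Integration over $\tau$ proves the claim.

In general, convolve $F$ and $\Phi$ in $(\tau,x)$ with a smooth probability density supported on $[-\varepsilon,\varepsilon]^2$. For a fixed value of $x-y$, the hypotheses are linear in $(F,\Phi)$ and invariant under translation. By Fubini's theorem and continuity, they hold for the smoothed functions whenever $\tau\in(\varepsilon,1-\varepsilon)$. Integrate over this interval and let $\varepsilon\to0$, using locally uniform convergence.
\end{proof}

\begin{lemma}[Raising the temperature]\label{lem:heat}
Let $H(x)$ be either $G_1(x)$ or $G_0(x-1)$, and put $\phi_\theta(x)=\int_0^xH$. Then $\phi_\theta(x)$ is continuously differentiable in $\theta$. If $\tr w_\theta(S)\ge K$, then
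\[
-\partial_\theta\tr\phi_\theta(S)\ge2LK\theta e^{-3/\theta}.
\]
\end{lemma}

\begin{proof}
In both cases $e^{-2/\theta}G_0\le H\le G_0$. For $G_1$ this is \eqref{eq:sand}. For $G_0(\cdot-1)$ it follows from $0\le(\log g_0)'\le1/\theta$.

Let $\psi$ be $\psi_1$ in the first case and $\psi_0+1$ in the second, and put $\Psi(u)=\int_0^u\psi$. The maximum
\[
M(x)=\max_{0\le u\le1-\gamma}\{ux-\Psi(u)\}
\]
is attained only at $u(x)=(1-\gamma)H(x)$. The envelope theorem gives $M'(x)=u(x)$ and $\partial_\theta M(x)=-(\partial_\theta\Psi)(u(x))$. In particular, $(1-\gamma)\phi_\theta(x)=M(x)-M(0)$. In both cases, with $\mu'=L(2\theta+5)$,
\[
(\partial_\theta\Psi)(u)=\int_0^u\Big(\mu'+\log v+\frac1{1-v}\Big)dv.
\]
This is at least $u(\mu'+\log u)$. It is at most $\mu'u$ when $u\le e^{-2}$, and $u(0)\le e^{-5}$ by \eqref{eq:sand}. Put $U=\tr H(S)$. Summing over the eigenvalues of $S$ and using convexity of $u\log u$, we obtain
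\[
-\partial_\theta\tr\phi_\theta(S)\ge U\Big(\mu'-\log\frac d{(1-\gamma)U}\Big)-d\mu'H(0).
\]
By \eqref{eq:full}, $U\ge Ke^{-3/\theta}$. The logarithm is then at most $L+3/\theta\le4L$, so the first term is at least $LK(2\theta+1)e^{-3/\theta}$. For the second term, \eqref{eq:sand} and $d=Ke^{L-1}$ give
\[
d\mu'H(0)\le LKe^{-3L}(2\theta+5)e^{-1-L-L\theta}
\le LKe^{-3/\theta}(2\theta+5)e^{-2-\theta}\le LKe^{-3/\theta}.
\]
Subtracting proves the lemma.
\end{proof}

\begin{lemma}[Final value]\label{lem:final}
For $0\le x\le n$,
\[
x-\Phi_\theta(x)\le L\theta^2+30L\theta+\ell+2\log(1+\ell),\qquad
x-\widetilde\Phi_\theta(x)\le L\theta^2+10L\theta.
\]
\end{lemma}

\begin{proof}
Put $a=\theta+2$ and write $x-\Phi_\theta(x)=\int_0^x(1-G_1-r)$. The region $\xi\le a$ contributes at most $\mu+3a$. For $\xi>a$, \eqref{eq:tail} shows that $1-G_1\le a/\xi$, and that $G_1=1$ once $\xi\ge a/\gamma$. Moreover,
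\[
r\ge\frac\xi{(\xi+1)(\xi+4\theta+4)}-\frac Kd\ge\frac1\xi-\frac{4\theta+5}{\xi^2}-\frac Kd.
\]
Use this bound for $\xi\le d/K$, and $r\ge0$ otherwise. For $a<\xi\le n$ we get
\[
1-G_1-r\le\frac\theta\xi\,\mathbf 1\Big\{\xi\le\frac a\gamma\Big\}
+\Big(\frac1\xi+\frac{4\theta+5}{\xi^2}+\frac Kd\Big)\mathbf 1\Big\{\xi\le\frac dK\Big\}
+\frac2\xi\,\mathbf 1\Big\{\frac dK<\xi\le\frac a\gamma\Big\}.
\]
The first term integrates to at most $\theta\log(1/\gamma)\le3L\theta$, and the second to at most $\ell+5$. The third is present only if $n>d/K$. In that case $L=1+\ell$, and its integral is at most $2\log(16La)\le2\log(1+\ell)+\theta+7$. The total is at most
\[
\mu+3L\theta+4\theta+18+\ell+2\log(1+\ell).
\]
Since $L\ge1$ and $L\theta\ge1$, this proves the first bound.

For the second, put $z=y-1-\mu$. As in \eqref{eq:tail}, $1-G_0(y-1)$ is at most $\theta/z$ for $z>0$ and vanishes for $z\ge\theta/\gamma$. Bounding it by $1$ for $z\le\theta$ gives
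\[
x-\widetilde\Phi_\theta(x)\le\mu+1+\theta+\theta\log(1/\gamma)\le L\theta^2+10L\theta.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:one}}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Here $K\ge2$ and $\ell\ge\log2$. Put $\epsilon=K/k-1\ge1/k$, so that $K/(K-k)=1+1/\epsilon$.

\paragraph{Upper bound.}
If $d\le nK$, then $L=1+\ell$, and Theorem~\ref{thm:upper} gives the claim because $1/\kappa\le K/(K-k)$.

If $d>nK$, maintain a linear isometry $\iota$ from the span of the observed vectors into $\R^{nK}$, extending it as each vector arrives. Run \alg{} in dimension $nK$ on the vectors $\iota x_t$. Its prediction $W_t'$ preserves $E=\operatorname{span}(\iota x_1,\dots,\iota x_{t-1})$ and acts on $E^\perp$ as multiplication by $w_{\theta_t}(0)$. Every eigenvalue of $W_t'$ is at least $w_{\theta_t}(0)$, so the trace constraint gives $w_{\theta_t}(0)\le1/n$. Play the pullback of $W_t'|_E$, extended by zero. This loses at most $1/n$ of gain per round. The cumulative matrices in the two games have the same nonzero eigenvalues, so the regret is at most one more than the bound for dimension $nK$.

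\paragraph{A lower bound of order $k\ell$.}
Present $e_ie_i^\top$ for $k$ coordinates drawn uniformly without replacement. The comparator gains $k$. Since $k\le K\le d/2$, the learner's expected gain is at most
\[
\sum_{j=0}^{k-1}\frac K{d-j}\le K\log\frac d{d-k}\le\frac{2Kk\log2}d\le k\log2.
\]
Thus $\V_n^{\rm one}(k)\gtrsim k$, which suffices when $\ell$ is bounded. For large $\ell$, apply Lemma~\ref{lem:rotate} with $m=\lfloor\min\{n/k,d/K\}\rfloor$. Since $n\ge K^4$, we have $\frac34\ell-1\le\log m\le\ell$. Hence $\V_n^{\rm one}(k)\gtrsim k\ell$ in all cases. This proves the theorem when $\epsilon>1/8$.

\paragraph{A lower bound of order $k\ell/\epsilon$.}
Let $\epsilon\le1/8$. Apply Lemma~\ref{lem:tour}(b) with
\[
b=2,\qquad \nu=(8\epsilon)^{-2}\in[1,k^2/64],\qquad
J=\big\lfloor\log_2\min\{n^{1/4},d/k\}\big\rfloor\ge1.
\]
Then $J\gtrsim\ell$. The variable $Z=X_1-X_2$ has $\E Z^2=2\nu$ and $\E Z^4=12\nu^2+2\nu\le14\nu^2$. H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge\sqrt\nu/2$. The expected regret is therefore at least
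\[
Jk\Big(\frac{\sqrt\nu}4-\epsilon\nu\Big)=\frac{Jk}{64\epsilon}\ge\frac18.
\]
The length $N$ of the sequence is Poisson with mean at most $k^32^J/32\le n/32$. Truncate the sequence after $n$ rounds, or pad it with zeros. This does not increase the learner's gain, and it lowers the comparator's expected gain by at most
\[
\E(N-n)_+\le\frac{\operatorname{Var}N}{4(n-\E N)}\le\frac1{124}.
\]
Hence $\V_n^{\rm one}(k)\ge Jk/(128\epsilon)\gtrsim k\ell/\epsilon$.
\end{proof}

\end{document}
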